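\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\begin{frontmatter}

\title{Self-similar Fluid Limits of Overloaded Polling Networks with Random Gating or Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an overloaded polling network with customer rerouting, in which the server moves according to a Markov chain and draws a new gating index at every visit. Each queue has external arrivals and is stable in isolation, and the input is independent of the server's choices and obeys strong laws of large numbers. For cyclic routing, earlier papers state that the queue lengths, scaled along one geometric sequence, approach a fixed oscillating curve with a random phase. We show that this fails whenever a gating index is not constant, and we determine what happens instead. With three or more queues, any randomness in the gating or in the server's route makes the scaled process converge in distribution along all scales. The limit is an explicit self-similar process which depends on the input only through its rates. With two queues the same holds outside one explicit family, and the exceptions cannot be removed. The main step is a complete classification of the schedules whose growth factors are all powers of one number. For cyclic routing we also show that a static rule minimizes the peak growth rate of the population among all rules lying between gated and exhaustive service.
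\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

In a polling network one server moves among $N$ queues, and a customer who has been served may join another queue. When the load exceeds one, the population grows linearly. The basic questions are then how this growth is shared among the queues and how it can be controlled.

Remerova, Foss and Zwart \cite{RFZ} found a striking answer for cyclic systems with multi-gated service. The queue length process $X$, scaled along the powers of a certain eigenvalue $\theta$, converges almost surely to $\xi\bar X(\cdot/\xi)$, where $\bar X$ is a deterministic oscillating curve and $\xi$ is a random phase. Liu, Wang, Chu and Li \cite{LWCL} extended this to networks with rerouting and used the curve to optimize the gating indexes numerically; see \cite{WLCL} for general branching-type disciplines. These papers rest on Resing's branching property \cite{Resing} and the Kesten--Stigum theorem. For three exhaustive queues and generalized greedy routing, MacPhee et al. \cite{MMPV} proved that the route of the server is typically eventually periodic. In all of these results the asymptotic picture is periodic in logarithmic time.

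Both \cite{RFZ} and \cite{LWCL} allow the gating index to be random and draw it once per visit. All the customers found at a visit then share one index, so their offspring are independent only conditionally on it. The embedded process is therefore a branching process in a random environment. We shall see that the limit theorems of those papers do not hold in this case. (The objection does not concern constant indexes, or indexes drawn separately for each customer.) Random environments have appeared in polling before. MacPhee et al. \cite{MMPP} used products of random matrices to decide recurrence and the existence of moments when service parameters are redrawn at each visit, and Vatutin \cite{Vatutin} developed the connection with branching processes. We know of no description of the overloaded fluid limit, either for such gating or for a randomly routed server in the sense of \cite{KL}.

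The present paper treats both, for networks in which every queue has external arrivals and is stable in isolation. We prove that randomness in the server's schedule removes the periodicity. The processes $X(T\,\cdot)/T$ converge in distribution as $T\to\infty$ through all real values, and the limit retains no trace of the initial state or of the fluctuations of the input (Theorem \ref{main}). Of the arrivals, service times and customer routes we need only strong laws of large numbers, and switch-over times are allowed. There are two exceptions. One is the cyclic schedule with constant indexes. The other has two queues, one of them always served exhaustively, and an explicit arithmetic relation among the parameters. In both, convergence can fail (Proposition \ref{sharp}).

The proof has two parts. The first shows that convergence holds unless the Perron roots of all possible tours of the server are powers of one number. For the fluid model this is a form of Kesten's renewal theorem \cite{Kesten73,Kesten74}. We give a short direct proof by the method of Choquet and Deny \cite{CD}, and pass to the queue in the spirit of renewal theorems for asymptotically homogeneous chains \cite{Korshunov}. The second part, which is the main new step, decides this arithmetic condition for every value of the parameters (Theorem \ref{class}). For Zariski dense, or strongly irreducible and proximal, semigroups of invertible matrices, non-arithmeticity is known \cite{Benoist,GU,GQX}, and Lemma \ref{cross} below uses a standard device from that theory. Those results do not cover polling, because an exhaustive visit has a singular matrix and a tour may have rank one. The second exception shows that their conclusion can indeed fail here.

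Section \ref{model} defines the model. Section \ref{matrices} introduces the visit matrices, and Section \ref{approx} relates them to the queue lengths. The main results are stated in Section \ref{results}. The lemmas are proved in Section \ref{prooflem} and the main results in Section \ref{proofthm}. Section \ref{numerical} contains an example and the optimization theorem, and Section \ref{conclude} lists some open questions.

\section{Model description}\label{model}

There are $N\ge2$ queues $Q_1,\dots,Q_N$. The \emph{input} consists of the following random objects:
\begin{itemize}
\item the initial queue lengths $X(0)$ and the external arrival processes $E_i(\cdot)$;
\item the successive service times $B_i^{(k)}>0$ at $Q_i$;
\item the numbers $\Phi_{i,j}(n)$ of customers sent to $Q_j$ among the first $n$ service completions at $Q_i$, customers not sent to any queue leaving the network;
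\item the time $s_n(i,j)\ge0$ taken by the $n$th switch-over if it leads from $Q_i$ to $Q_j$.
\end{itemize}

\begin{assumption}\label{A1}
Almost surely, for all $i$ and $j$,
\[
\frac{E_i(t)}{t}\to\lambda_i,\quad \frac1n\sum_{k\le n}B_i^{(k)}\to\frac1{\mu_i},\quad \frac{\Phi_{i,j}(n)}{n}\to p_{i,j},\quad \sum_{k\le n}s_k(i,j)=O(n).
\]
Here $\lambda_i,\mu_i\in(0,\infty)$ are constants, and $P=(p_{i,j})$ is a constant substochastic matrix with spectral radius less than one.
\end{assumption}

States and $\lambda=(\lambda_1,\dots,\lambda_N)$ are row vectors, $e_i$ is the $i$th unit row vector, and $\one$ is the column of ones. Put
\[
K=\mathrm{diag}(\mu)(\Id-P),\qquad \bar c=K^{-1}\one,\qquad \rho=\lambda\bar c,\qquad r_i=\frac{\lambda_i}{\mu_i}+p_{i,i}.
\]
Thus $\bar c_i>0$ is the mean total work of a customer at $Q_i$, and $\rho$ is the load.

\begin{assumption}\label{A2}
For all $i$ we have $r_i<1$, and $\rho>1$.
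\end{assumption}

The load condition on the single queues in \cite{LWCL} implies $r_i<1$.

A visit to $Q_i$ consists of rounds. In each round the server serves once every customer present at $Q_i$ when the round starts. A visit with \emph{gating index} $k\in\{1,2,\dots,\infty\}$ ends after $k$ rounds, or earlier if $Q_i$ is empty. So $k=1$ is gated service and $k=\infty$ is exhaustive service. Visit $n\ge0$ starts at time $t_n$, is made to the queue $J_n$ and has index $\kappa^{(n)}$. If the server reaches $Q_1$ while the network is empty, it waits for an arrival before starting that visit. The sequence $(J_n,\kappa^{(n)})$ is called the \emph{schedule}.

\begin{assumption}\label{A3}
The schedule is independent of the input. The sequence $(J_n)$ is an irreducible Markov chain whose transition matrix $R$ has zero diagonal. Given this chain, the indexes are independent, and those used at $Q_i$ are copies of a random variable $\kappa_i\in\{1,2,\dots,\infty\}$.
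\end{assumption}

The routing is \emph{cyclic} if $R$ is a permutation matrix. We then number the queues in the order of their visits. The papers \cite{RFZ,LWCL} also allow the index $0$. Without switch-over times this index deletes a visit, and consecutive visits to one queue merge by adding their indexes. Provided no index vanishes identically, the result is again a schedule as in Assumption \ref{A3}, apart from the convention for an empty network.

\section{Products of visit matrices}\label{matrices}

Let $A=\one\lambda-K$. Its $i$th row $A_i$ is the drift of the queue lengths while $Q_i$ is served. The off-diagonal entries of $A$ are positive, and $A_{i,i}=-d_i$ with $d_i=\mu_i(1-r_i)>0$. Moreover,
\begin{equation}\label{work}
A\bar c=(\rho-1)\one,\qquad \det A=(1-\rho)\det(-K).
\end{equation}
In particular $A$ is invertible. Put $w=\bar c/(\rho-1)$, so that $Aw=\one$, and define
\[
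\|x\|=\sum_j|x_j|w_j,\qquad |x|=\sum_j|x_j|.
\]

A \emph{letter} is a pair $a=(i,f)$, where $i$ is a queue and $f\in[1-r_i,1]$ is an exhaustiveness. Its visit matrix is the nonnegative matrix
\[
M_a=M_i(f)=\Id+\frac f{d_i}\,e_i^\top A_i .
\]
It maps $x$ to $x+\tau A_i$, where $\tau=fx_i/d_i$ is the duration of the visit. For $x\ge0$,
\begin{equation}\label{step}
\|x\|\le\|xM_a\|=\|x\|+\tau\le\Lambda\|x\|,\qquad \Lambda=1+\max_i\frac1{d_iw_i}.
\end{equation}
We identify the schedule with the sequence of letters $a_n=(J_n,1-r_{J_n}^{\kappa^{(n)}})$.

A \emph{word} $W$ is a sequence of letters in which neighbours belong to different queues, and $M_W$ is the product of their matrices from left to right. If $x\ge0$ has a positive coordinate at the first queue of $W$, then every visit of $W$ has positive duration. A word is \emph{complete} if it visits every queue. The constants $c_0>1$ and $\eta>0$ below depend only on $\lambda$, $\mu$ and $P$.

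\begin{lem}\label{words}
Let $W$ be a complete word of length $m$.
\begin{enumerate}[(a)]
\item All entries of $M_W$ are positive, except that column $i$ vanishes if the last letter is $(i,1)$. Two entries of one nonzero column have ratio at most $c_0^m$. This remains true if $A$ is replaced by $A^\top$.
\item The spectral radius $\theta_W$ of $M_W$ is a simple eigenvalue, and $\theta_W^{-n}M_W^n\to uv$. Here the right eigenvector $u$ is positive, the left eigenvector $v\ge0$ has the same support as the rows of $M_W$, and $vu=1$.
\item For $x\ge0$ we have $\|xM_W\|\ge(1+\eta)\|x\|$. In particular $\theta_W>1$.
\item If $W$ visits each queue exactly once, then $1$ is not an eigenvalue of $M_W$.
\end{enumerate}
\end{lem}

Take $x\ge0$, $x\ne0$, and an infinite word $a_0a_1\cdots$ that visits every queue infinitely often. Put $x_0=x$ and $x_{n+1}=x_nM_{a_n}$. The \emph{fluid path} $z_x$ on $[0,\infty)$ interpolates linearly between the values $z_x(0)=0$ and $z_x(\|x_n\|)=x_n$. It has velocity $A_i$ during a visit to $Q_i$, satisfies $\|z_x(t)\|=t$, and is Lipschitz with constant $L=\max_i\|A_i\|\ge1$.

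\begin{lem}\label{stable}
\begin{enumerate}[(a)]
\item For a word $W$, let $\ell$ be the length of its shortest complete initial segment, or the length of $W$ if there is none. If $W$ is finite, then for nonzero $x\ge0$ and all $y\in\R^N$,
\begin{equation}\label{rel}
\frac{\|yM_W\|}{\|xM_W\|}\le c_0^{\ell}\,\frac{\|y\|}{\|x\|}.
\end{equation}
If $W$ is infinite, the fluid paths driven by it satisfy
\begin{equation}\label{close}
\|z_x(t)-z_{x'}(t)\|\le(1+L)\,c_0^{\ell}\,\frac{\|x-x'\|}{\|x\|}\,t .
\end{equation}
\item Fix $m$. If a finite word $W$ contains $k$ disjoint complete segments of length at most $m$, then the diameter of $\{xM_W/\|xM_W\|:x\ge0,\ x\ne0\}$ tends to zero as $k\to\infty$, uniformly in $W$.
\end{enumerate}
\end{lem}

A \emph{loop at $j$} is a finite word which the schedule, started at $Q_j$, can follow with positive probability and then return to $Q_j$. We call the schedule \emph{lattice} if there is $\Delta>0$ such that $\theta_W\in e^{\Delta\Z}$ for every complete loop $W$.

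\section{Fluid approximation of multi-gated polling network}\label{approx}

The next lemma says that a late visit acts on the queue lengths through the matrix of the index that is actually used.

\begin{lem}\label{visit}
Let Assumptions \ref{A1}--\ref{A3} hold, and fix a realization of the input with the properties in Assumption \ref{A1}. For almost every schedule the times $t_n$ are finite and tend to infinity, $\|X(t)\|=t+o(t)$, and
\begin{align*}
&X(t_{n+1})=X(t_n)M_{a_n}+o(t_n),\\
&\sup_{t_n\le t\le t_{n+1}}\|X(t)-X(t_n)-(t-t_n)A_{J_n}\|=o(t_n).
\end{align*}
\end{lem}

For cyclic routing, the mean matrix of a cycle is
\begin{equation}\label{mean}
\bar M=M_1(\bar f_1)\cdots M_N(\bar f_N),\qquad \bar f_i=1-\E r_i^{\kappa_i}.
\end{equation}
This is the mean offspring matrix of \cite{RFZ,LWCL}, and we write $\bar\theta$ for its Perron root. In the limit stated there, every visit to $Q_i$ leaves behind the fraction $\E r_i^{\kappa_i}$ of the queue. By Lemma \ref{visit}, a visit with index $k$ leaves behind the fraction $r_i^k$. The index is not averaged, however long the queue is.

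\section{Fluid limit}\label{results}

For a path $z$ and $T>0$, write $z^{(T)}(t)=z(Tt)/T$.

We first construct the limit. Let $(a_n)_{n\in\Z}$ be the stationary two-sided version of the schedule. It is ergodic, and some fixed complete word occurs in it infinitely often in both directions. By Lemma \ref{stable}(b), the limit
\[
V_n=\lim_{m\to\infty}\frac{xM_{a_{n-m}}\cdots M_{a_{n-1}}}{\|xM_{a_{n-m}}\cdots M_{a_{n-1}}\|}
\]
exists almost surely and is the same for all nonzero $x\ge0$. Let $Y_n$, $n\in\Z$, be the multiples of $V_n$ determined by $Y_0=V_0$ and $Y_{n+1}=Y_nM_{a_n}$. Let $Y(\cdot)$ interpolate linearly between the values $Y(\|Y_n\|)=Y_n$, with $Y(0)=0$. Put
\[
g=\log\|Y_1\|\in(0,\log\Lambda],\qquad \gamma=\E g,\qquad \pi_i=\frac{\E[g;J_0=i]}{\gamma},
\]
and define the law of a continuous process $Z$ by
\begin{equation}\label{Z}
\E F(Z)=\frac1\gamma\,\E\int_0^{g}F\big(Y^{(e^s)}\big)\,ds .
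\end{equation}

We call the schedule \emph{exceptional} in the following two cases.
\begin{enumerate}
\item[(E1)] The routing is cyclic and every $\kappa_i$ is constant.
\item[(E2)] $N=2$, one of the queues, say $Q_2$, is always served exhaustively, and the numbers
\begin{equation}\label{thetak}
\theta_k=1+(1-r_1^k)\Big(\frac{A_{1,2}A_{2,1}}{d_1d_2}-1\Big),\qquad \P(\kappa_1=k)>0,
\end{equation}
are integer powers of a single number greater than one.
\end{enumerate}

\begin{thm}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold, and suppose that the schedule is not exceptional. Then
\[
X^{(T)}\Rightarrow Z\qquad\text{as } T\to\infty
\]
in $D([0,\infty),\R^N)$. The convergence also holds conditionally on almost every realization of the input, with the same limit. The limit is self-similar: $Z^{(c)}$ has the law of $Z$ for every $c>0$.
\end{thm}

\begin{cor}\label{growth}
Under the conditions of Theorem \ref{main}, suppose that the variables $(|X(0)|+\sum_iE_i(t))/t$, $t\ge1$, are uniformly integrable. Then
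\[
\frac{\E X(t)}t\to\sum_i\pi_iA_i,\qquad \frac{\E|X(t)|}{t}\to\sum_i\lambda_i-\sum_i\pi_i\mu_i\Big(1-\sum_jp_{i,j}\Big).
\]
\end{cor}

Theorem \ref{main} rests on the following classification, which requires no genericity of the parameters.

\begin{thm}\label{class}
Under Assumptions \ref{A1}--\ref{A3}, the schedule is lattice if and only if it is exceptional.
\end{thm}

No exceptional schedule can be admitted in Theorem \ref{main}, even for the classical input.

\begin{pro}\label{sharp}
Let Assumptions \ref{A1}--\ref{A3} hold with an exceptional schedule, Poisson arrivals, i.i.d. service times of finite variance, i.i.d. routing decisions at each queue and zero switch-over times. Then there is a deterministic initial state for which $X(t)/t$ does not converge in distribution.
\end{pro}

Finally, the eigenvalue of the mean matrix is not the growth factor of the cycles.

\begin{thm}\label{gap}
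Let Assumptions \ref{A1}--\ref{A3} hold with cyclic routing. Then $n^{-1}\log t_{nN}\to N\gamma$ almost surely. If some $\kappa_i$ is not constant, then $N\gamma<\log\bar\theta$, and hence $X(t_{nN})/\bar\theta^{\,n}\to0$ almost surely.
\end{thm}

Together with Lemma \ref{visit}, this shows that Theorems 1 and 2 of \cite{RFZ} and Theorems 5.1 and 5.2 of \cite{LWCL} do not hold for nonconstant positive indexes drawn once per visit.

\section{Proof of Lemmas \ref{words}, \ref{stable} and \ref{visit}}\label{prooflem}

\noindent{\bf Proof of Lemma \ref{words}.}
(a) The vector $e_l$ is unchanged until the first visit to $Q_l$. A visit to $Q_i$ multiplies $x_i$ by $1-f$ and adds to every other coordinate a multiple of $x_i$, with a coefficient bounded away from $0$ and $\infty$. Successive visits are to different queues. By induction there is $c>1$ such that, from the first visit to $Q_l$ on, after the $n$th letter every coordinate except the one just visited lies in $[c^{-n},c^n]$. The one just visited is $1-f$ times a number in that interval. This gives (a), and only the signs of the entries of $A$ were used.

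(b) Apply Perron's theorem to $M_W$, or, if column $i$ vanishes, to the positive block obtained by deleting row and column $i$. In the latter case the remaining eigenvalue is $0$, and $u_i>0$ because $u=\theta_W^{-1}M_Wu$.

(c) Coordinate $i$ does not decrease before the first visit to $Q_i$, so that visit lasts at least $(1-r_i)x_i/d_i=x_i/\mu_i$. By \eqref{step} we may take $\eta=\min_i1/(\mu_iw_i)$.

(d) For $x\in\R^N$ we have $xM_W=x+\sum_i\tau_iA_i$, where $\tau_i$ is the signed duration of the visit to $Q_i$. If $xM_W=x$, then all $\tau_i$ vanish, since $A$ is invertible. So no visit changes $x$, and $0=\tau_i=f_ix_i/d_i$ for every $i$. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{stable}.}
(a) The numbers $(M_Ww)_j/w_j$ lie in $[1,\Lambda^\ell]$ if $W$ is not complete. Otherwise Lemma \ref{words}(a), applied to the complete initial segment, bounds their ratios. After enlarging $c_0$, they are within a factor $c_0^\ell$ of each other in both cases. Since $\|yM_W\|\le\sum_j|y_j|(M_Ww)_j$, with equality for $y\ge0$, we obtain \eqref{rel}.

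Put $\varepsilon=c_0^\ell\|x-x'\|/\|x\|$ and $x_{-1}=x_{-1}'=0$. By \eqref{rel}, $\|x_n-x'_n\|\le\varepsilon\|x_n\|$ for all $n$. The point $z_x(t)$ is a convex combination of some $x_n$ and $x_{n+1}$. The same combination $y$ of $x'_n$ and $x'_{n+1}$ satisfies $y=z_{x'}(\|y\|)$ and $\|y-z_x(t)\|\le\varepsilon t$. Hence $\|y\|$ differs from $t$ by at most $\varepsilon t$, and \eqref{close} follows from the Lipschitz property.

(b) The Hilbert distance between nonnegative vectors $x,y$ with a common support is $\log\max_{j,l}(x_jy_l/x_ly_j)$, the maximum being taken over that support. The matrices $M_a$ do not increase it. By Birkhoff's theorem \cite{Birkhoff}, a nonnegative matrix that maps the nonzero nonnegative vectors into a set of finite diameter $\delta$ contracts it by the factor $\tanh(\delta/4)$. For a complete word of length at most $m$, Lemma \ref{words}(a) gives $\delta\le2m\log c_0$. So the Hilbert diameter of the image tends to zero with $k$, and hence so does its diameter in norm. \qed

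\medskip
\noindent{\bf Proof of Lemma \ref{visit}.}
(1) {\bf Balance equations.} Let $I_i(t)$ be the time spent serving $Q_i$ up to time $t$, and let $I(t)$ be the row of these times. The number of completions at $Q_i$ is $\mu_iI_i(t)+o(t)$, and so
\begin{equation}\label{balance}
X(t)=X(0)+t\lambda-I(t)K+o(t).
\end{equation}
The error is bounded in terms of the input alone. Multiplying by $w$ gives
\begin{equation}\label{norm}
\|X(t)\|=t+\frac{t-I(t)\one}{\rho-1}+o(t)\ge t-o(t).
\end{equation}
Hence the network is never empty after a bounded time. During a visit to $Q_i$ that starts at $t_n$, equation \eqref{balance} yields
\begin{equation}\label{linear}
X(t)=X(t_n)+(t-t_n)A_i+o(t).
\end{equation}
Since $X_i\ge0$ and $A_{i,i}<0$, the visit is finite, of length $O(1+t_n)$. Every queue is visited infinitely often, and the server does not pass $Q_1$ while the network is empty. So infinitely many services take place, and $t_n\to\infty$.

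(2) {\bf One visit.} Let $y_m$ be the length of $Q_i$ after $m$ rounds of visit $n$, with $y_m=0$ once the queue has emptied. Round $m+1$ consists of $y_m$ services and lasts $y_m/\mu_i+o(t_n)$. By \eqref{linear}, $y_{m+1}=r_iy_m+o(t_n)$, uniformly in $m$. As $r_i<1$, we get $y_k=r_i^ky_0+o(t_n)$ uniformly in $k\le\infty$. Using \eqref{linear} again, a visit with index $k$ lasts $(1-r_i^k)X_i(t_n)/d_i+o(t_n)$. It therefore ends in the state $X(t_n)M_{a_n}+o(t_n)$.

(3) {\bf Switch-over times.} Cut the schedule into successive shortest complete segments. All customers present at the start $t$ of a segment are served during it. By \eqref{norm} it lasts at least $\sum_iX_i(t)/\mu_i-o(t)\ge\eta t-o(t)$. So only $O(\log t)$ segments start before time $t$. By the ergodic theorem for $(J_n)$, the first $k$ segments contain $O(k)$ visits. Thus the switch-overs that start before $t$ have total length $O(\log t)$. Now \eqref{norm} gives $\|X(t)\|=t+o(t)$. By \eqref{balance}, the switch-over after visit $n$ changes $X$ by $o(t_n)$, which completes the proof. \qed

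\section{Proof of the main results}\label{proofthm}

\subsection{Proof of Theorem \ref{class}}

\begin{lem}\label{cross}
Suppose that $\theta_W\in e^{\Delta\Z}$ for all complete loops $W$ at $j$. Let $D$ be one of them, with eigenvectors $u,v$ as in Lemma \ref{words}(b). Then $vM_Wu\in e^{\Delta\Z}$ for every loop $W$ at $j$. Consequently, if $y_n$ are numbers of this form and $y_n/\sigma^n$ has a finite positive limit for some $\sigma>0$, then $\sigma\in e^{\Delta\Z}$ and $y_{n+1}=\sigma y_n$ for all large $n$.
\end{lem}

\begin{proof}
The spectral radius of $\theta_D^{-m}M_D^mM_W$ belongs to $e^{\Delta\Z}$. As $m\to\infty$ it tends to the spectral radius of $uvM_W$, which is $vM_Wu>0$. Both claims follow because $e^{\Delta\Z}$ is a closed discrete subgroup of $(0,\infty)$.
\end{proof}

Note that $v_j>0$ in Lemma \ref{cross}, because the last letter of a loop at $j$ is not at $Q_j$.

\medskip
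(1) {\bf The exceptional cases.} In case (E1), every loop repeats a rotation of one cycle. Rotation does not change the spectral radius, so the schedule is lattice. Now let $N=2$ and let $Q_2$ be always exhaustive. The matrix $M_1(1-r_1^k)M_2(1)$ maps $\R^2$ into the line through $e_1$ and multiplies $e_1$ by the number $\theta_k$ in \eqref{thetak}. The roots $\theta_W$ are therefore the products of these numbers, and the schedule is lattice exactly in case (E2).

In all the remaining cases we suppose that the schedule is lattice and derive a contradiction.

\medskip
(2) {\bf Cyclic routing.} After a rotation of the labels, $\kappa_N$ has at least two possible values. Fix possible indexes for $Q_1,\dots,Q_{N-1}$. If $N=2$, choose a finite one, as we may after step (1). Let $G$ be the product of these $N-1$ visit matrices, and put $b=Ge_N^\top$ and $q=A_N$. Then $e_NG=e_N$. Two values of $\kappa_N$ give two complete loops with matrices
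\[
M=G+s\,bq,\qquad M'=G+s'\,bq,\qquad s,s'>0,\quad \delta=s'-s\ne0 .
\]
Let $\theta,u,v$ belong to $M$. Since $v_1>0$, we have $vb=(vG)_N>0$. From $e_NM=e_N+sq$ we get $qu=(\theta-1)u_N/s>0$. With $\alpha=(vb)(qu)>0$,
\[
y_n:=vM'M^nM'u=\theta^{n+2}+2\delta\alpha\,\theta^{n+1}+\delta^2\alpha\;qM^nb .
\]
Here $y_n/\theta^n\to(vM'u)^2>0$. By Lemma \ref{cross}, the sequence $qM^nb/\theta^n$ is eventually equal to its limit $\alpha$. Hence the rational function
\[
\psi_M(\zeta)=q(\zeta\Id-M)^{-1}b=\sum_{n\ge0}\frac{qM^nb}{\zeta^{n+1}}
\]
equals $\alpha/(\zeta-\theta)$ plus a polynomial in $1/\zeta$ without constant term. Exchanging $M$ and $M'$ gives the corresponding statement for $\psi_{M'}$. Define $\psi_G$ in the same way. The formulas for a rank-one perturbation read
\begin{align}
&\frac1{\psi_M}+s=\frac1{\psi_G}=\frac1{\psi_{M'}}+s',\label{res}\\
&\det(\zeta\Id-M)=\det(\zeta\Id-G)\,\big(1-s\psi_G(\zeta)\big).\label{det}
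\end{align}
Since $s\ne s'$, equation \eqref{res} shows that $\psi_M$ and $\psi_{M'}$ cannot both have a pole at $0$. By symmetry we may assume that $\psi_M=\alpha/(\zeta-\theta)$. Then $\psi_G=\alpha/(\zeta-\zeta_0)$ for some $\zeta_0$. At $\zeta=1$ the left side of \eqref{det} is nonzero by Lemma \ref{words}(d), whereas $\det(\Id-G)=0$. Thus $\zeta_0=1$, which means that
\[
(qG^{n+1})_N=qG^nb=\alpha\qquad\text{for all } n\ge0 .
\]
On the other hand, $q_1,\dots,q_{N-1}$ are positive, and under $G$ the last coordinate does not influence the others. So the first $N-1$ coordinates of $qG$ are nonnegative. Its first coordinate is positive: for $N=2$ because the chosen index is finite, and for $N\ge3$ because the visit to $Q_2$ adds to $Q_1$. One more application of $G$ therefore increases the last coordinate strictly. This is a contradiction.

\medskip
(3) {\bf Noncyclic routing: subnetworks.} The directed graph of $R$ contains a simple cycle whose vertex set $S$ satisfies $2\le\#S<N$. Indeed, if a simple cycle passes through all the vertices, there is a further edge, and this edge shortens it.

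For a set $S$ of queues, consider the subnetwork in which only these queues are kept and customers sent elsewhere leave. Its drift matrix is the principal submatrix $A_{S,S}$. Write $\bar c^{\,S}$ and $\rho_S$ for its work vector and its load. They satisfy \eqref{work}, and the Neumann series for $(\Id-P_{S,S})^{-1}$ shows that $\rho_S$ increases with $S$. We distinguish two cases according to the load of the cycle just chosen.

\medskip
(4) {\bf The case $\rho_S\le1$.} Take $j\in S$, a loop $C$ at $j$ that goes once round the cycle, and a complete loop $D$ at $j$ with eigenvectors $u,v$.

We claim that $Au\ge0$, with at most one zero coordinate. Let $\tilde M_a$ denote the visit matrices built from $A^\top$. Then $AM_a=\tilde M_a^\top A$, and so $AM_D=\tilde M_{D^*}^\top A$, where $D^*$ is the reversed word. Therefore
\[
(vw)\,Au=\lim_n\theta_D^{-n}AM_D^nw=\lim_n\theta_D^{-n}(\tilde M_{D^*}^\top)^n\one\ge0 .
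\]
As $A$ is invertible, $(Au)^\top$ is a nonzero nonnegative left eigenvector of $\tilde M_{D^*}$ with eigenvalue $\theta_D$. The claim follows from Lemma \ref{words}(a).

The numbers $y_n=vM_C^nu$ satisfy
\[
y_{n+1}-y_n=\sum_{i\in S}\tau_i^{(n)}(Au)_i,
\]
where $\tau_i^{(n)}>0$ are the visit durations in the next passage through $C$. These durations are bounded, because by \eqref{work} no visit in $S$ increases $\sum_{i\in S}x_i\bar c^{\,S}_i$. Since $\#S\ge2$, the sequence $y_n$ is strictly increasing, with bounded increments. No sequence in $e^{\Delta\Z}$ has these two properties, and this contradicts Lemma \ref{cross}.

\medskip
(5) {\bf The case $\rho_S>1$.} By irreducibility there is a path that leaves $S$, passes once through each vertex of a nonempty set $U$ disjoint from $S$, and re-enters $S$ at a vertex $j$. Let $C$ be a loop at $j$ that goes once round the cycle. Let $C'$ be a loop at $j$ that follows the cycle to the starting point of this path and then follows the path. Again let $D$ be a complete loop at $j$ with eigenvectors $u,v$.

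Suppose that a loop $W$ visits exactly the queues of a set $S'\supseteq S$. Its matrix $\hat M_W$ in the overloaded subnetwork $S'$ has a Perron root $\sigma_W>1$. Listing $S'$ first, we have
\begin{equation}\label{block}
M_W=\begin{pmatrix}\hat M_W&*\\0&\Id\end{pmatrix},\qquad \sigma_W^{-n}M_W^n\to u_Wv_W .
\end{equation}
Here the column $u_W$ is positive on $S'$ and zero elsewhere, and the row $v_W$ is nonnegative and nonzero. If $W$ is a loop at $j$, then $vM_W^nu/\sigma_W^n$ has a positive limit, so $\sigma_W\in e^{\Delta\Z}$ by Lemma \ref{cross}. Thus the subnetwork $S\cup U$ itself satisfies the hypothesis of that lemma. Passing to it and choosing $D$ anew, we may assume that $S\cup U$ contains all the queues.

Since $A_{S,S}$ is invertible, $\R^N$ is the direct sum of
\[
\mathcal U=\mathrm{span}\{e_i:i\in U\}\quad\text{and}\quad\mathcal S=\mathrm{span}\{A_i:i\in S\}.
\]
The matrix $M_C$ is the identity on $\mathcal U$. It preserves $\mathcal S$, and restriction to the coordinates in $S$ conjugates its action there to $\hat M_C$. By Lemma \ref{words}(d) the polynomial
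\[
\phi(\zeta)=\det(\zeta\Id-\hat M_C)/\det(\Id-\hat M_C)
\]
is well defined. By the Cayley--Hamilton theorem, $\Pi=\phi(M_C)$ is the projection onto $\mathcal U$ along $\mathcal S$.

Let $W$ be any concatenation of copies of $C$ and $C'$, and put $y_n=vM_C^nM_Wu$. By \eqref{block} and Lemma \ref{cross}, $y_{n+1}=\sigma_Cy_n$ for large $n$. For such $n$,
\[
v\Pi M_Wu=vM_C^n\phi(M_C)M_Wu=\phi(\sigma_C)\,y_n=0 .
\]
By linearity, $v\Pi Gu=0$ for every $G$ in the algebra generated by $M_C$ and $M_{C'}$. Replace $G$ by $\sigma_C^{-n}GM_C^n$ and let $n\to\infty$. Since $v_Cu>0$, we obtain
\begin{equation}\label{vanish}
v\Pi G\,u_C=0\qquad\text{for every $G$ in this algebra.}
\end{equation}

The rows of $A$ form a basis, so we may define a linear functional $\varphi$ by
\[
\varphi(A_i)=0\quad(i\in S),\qquad \varphi(A_i)=A_iu_C>0\quad(i\in U).
\]
Then $\varphi(x\Pi)=\varphi(x)$ for all $x$. Also $\varphi(v)>0$, because $(\theta_D-1)v=vM_D-v$ is a combination of all the $A_i$ with positive coefficients.

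Let $x\in\mathcal U$. The initial visits of $C'$, which are in $S$, do not change $x$. Hence $xM_{C'}=x+\sum_{i\in U}\tau_iA_i$, where $\tau_i$ is the signed duration of the single visit to $Q_i$. Put $\Gamma=M_{C'}\Pi$, which maps $\mathcal U$ into itself. Since $xu_C=0$,
\[
\varphi(x\Gamma)-\varphi(x)=\sum_{i\in U}\tau_iA_iu_C=xM_{C'}u_C .
\]
For $x=v\Pi\Gamma^n$ the right side vanishes by \eqref{vanish}. So $\varphi(v\Pi\Gamma^n)=\varphi(v)>0$ for all $n\ge0$. By the Cayley--Hamilton theorem, the characteristic polynomial of $\Gamma$ on $\mathcal U$ must then vanish at $1$. Take $x\in\mathcal U$ with $x\ne0$ and $x\Gamma=x$. Then $\sum_{i\in U}\tau_iA_i\in\mathcal S$, which forces all $\tau_i$ to vanish. No visit of $C'$ changes $x$, and so $x_i=0$ for all $i\in U$. This contradicts $x\ne0$ and proves the theorem. \qed

\subsection{Proof of Theorem \ref{main} and Corollary \ref{growth}}

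By Theorem \ref{class} the schedule is not lattice. Fix $b>0$ and a measurable functional $F$ with values in $[0,1]$ such that $|F(z)-F(z')|\le\sup_{t\le b}\|z(t)-z'(t)\|$. It suffices to show that $\E F(X^{(T)})\to\E F(Z)$ for every such $F$ and every fixed input as in Lemma \ref{visit}.

Write $\E_i$ for expectation when $J_0=i$, and put $H(x,i)=\E_iF(z_x)$ for nonzero $x\ge0$. By \eqref{close},
\begin{equation}\label{equi}
|H(x,i)-H(x',i)|\le\omega\Big(\frac{\|x-x'\|}{\|x\|}\Big),
\end{equation}
where $\omega(\varepsilon)=\max_i\E_i\min\{1,(1+L)c_0^\ell b\varepsilon\}$. Since $\ell$ is almost surely finite, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

The pair $(x_n,J_n)$ is a Markov chain for the filtration $\mathcal F_n=\sigma(a_0,\dots,a_{n-1},J_n)$. If $\nu$ is a finite stopping time with $\|x_\nu\|\le\delta$, then $z_x$ agrees after time $\delta$ with the fluid path restarted from $x_\nu$. Hence
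\begin{equation}\label{stop}
|H(x,i)-\E_iH(x_\nu,J_\nu)|\le2\delta .
\end{equation}

(1) {\bf Harmonic functions are constant.} Let $h$ be a bounded function that satisfies \eqref{equi} and $h(x,i)=\E_ih(x_1,J_1)$. From any starting point, $h(x_n,J_n)$ is a bounded martingale. Thus, for each $m$,
\[
\sum_n\E\big(h(x_{n+m},J_{n+m})-h(x_n,J_n)\big)^2<\infty .
\]
Let $W$ be a loop at $j$. Given $\mathcal F_n$ with $J_n=j$, the schedule next follows $W$ and returns to $j$ with a fixed positive probability. So, almost surely,
\begin{equation}\label{asym}
h(x_nM_W,j)-h(x_n,j)\to0\quad\text{as $n\to\infty$ with }J_n=j .
\end{equation}
The same holds for $h_c(x,i)=h(cx,i)$, for any $c>0$.

Let $D$ be a complete loop at $j$, with root $\theta$ and left eigenvector $v$. By Lemma \ref{words}(b) there are $\varepsilon_k\to0$ such that $\|xM_D^{k+1}-\theta xM_D^k\|\le\varepsilon_k\|xM_D^{k+1}\|$ for all $x\ge0$. Apply \eqref{asym} to $h$ with $W=D^{k+1}$ and to $h_\theta$ with $W=D^k$. By \eqref{equi}, the limit of the bounded martingale $(h-h_\theta)(x_n,J_n)$ has modulus at most $\omega(\varepsilon_k)$ for every $k$. Hence $h_\theta=h$.

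The numbers $c$ with $h_c=h$ form a closed subgroup of $(0,\infty)$ that contains every $\theta_D$. As the schedule is not lattice, this is the whole group. Consequently $h(xM_D^k,j)\to h(v,j)$ as $k\to\infty$, uniformly in $x$. By \eqref{asym}, the martingale $h(x_n,J_n)$ converges to $h(v,j)$ from every starting point. So $h$ is constant.

(2) {\bf Limit of $H$ at the origin.} By \eqref{equi} and the Arzel\`a--Ascoli theorem, there are $\delta_k\to0$ such that $H(\delta_kx,i)$ converges locally uniformly in $x\ne0$. The limit satisfies \eqref{equi}, and it is harmonic by \eqref{stop} with $\nu=1$. It is therefore a constant $c_F$. For $\|x\|<\delta_k$, let $\nu$ be the first $n$ with $\|x_n\|\ge\delta_k$. By \eqref{step}, $1\le\|x_\nu\|/\delta_k\le\Lambda$. Now \eqref{stop} gives
\begin{equation}\label{origin}
\lim_{\delta\to0}\ \max_i\sup_{0<\|x\|\le\delta}|H(x,i)-c_F|=0 .
\end{equation}

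(3) {\bf Value of $c_F$.} In the stationary schedule, $V_0$ is independent of $(a_n)_{n\ge0}$ given $J_0$. Moreover $Y^{(T)}=z_{V_0/T}$ on $[1/T,\infty)$. So $\E F(Y^{(T)})\to c_F$ by \eqref{origin}. Scaling $Y$ by $\|Y_n\|$ amounts to shifting the schedule by $n$. The sequences
\[
g_n=\log\frac{\|Y_{n+1}\|}{\|Y_n\|}\quad\text{and}\quad\int_{\log\|Y_n\|}^{\log\|Y_{n+1}\|}F(Y^{(e^s)})\,ds
\]
are therefore bounded, stationary and ergodic. By the ergodic theorem and \eqref{Z}, $\sigma^{-1}\int_0^\sigma F(Y^{(e^s)})\,ds\to\E F(Z)$ almost surely as $\sigma\to\infty$. Taking expectations gives $c_F=\E F(Z)$.

(4) {\bf Passage to the queue.} Fix the input and $\delta>0$. Let $\nu$ be the first $n$ with $t_n\ge\delta T$, which is a stopping time. Put $x=X(t_\nu)/T$; by \eqref{norm} this is nonzero for large $T$. Let $z_x$ be driven by $a_\nu,a_{\nu+1},\dots$. By the strong Markov property, $\E F(z_x)=\E H(x,J_\nu)$.

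By Lemma \ref{visit} and \eqref{step}, almost surely $\delta-o(1)\le\|x\|\le\Lambda\delta+o(1)$ as $T\to\infty$. For each fixed $m$, the same lemma gives
\[
X(t_{\nu+m})/T=x_m+o(1),\qquad t_{\nu+m}/T=\|x_m\|+o(1),
\]
and shows that $X^{(T)}-z_x\to0$ uniformly on $[t_\nu/T,t_{\nu+m}/T]$. Before time $t_\nu/T$, both paths have norm at most $\Lambda\delta+o(1)$.

Choose $k$ with $(1+\eta)^k\delta>b$. As $m\to\infty$, the probability that $a_\nu\cdots a_{\nu+m-1}$ contains $k$ disjoint complete segments tends to one, uniformly in $T$. On that event $\|x_m\|\ge(1+\eta)^k\|x\|$, so the comparison covers $[0,b]$ for large $T$. Consequently
\[
\limsup_{T\to\infty}|\E F(X^{(T)})-c_F|\le2\Lambda\delta+\max_i\sup_{0<\|x\|\le2\Lambda\delta}|H(x,i)-c_F| .
\]
Letting $\delta\to0$ proves the convergence for a fixed input. Integrating over the input proves the unconditional convergence. Self-similarity follows from $(X^{(T)})^{(c)}=X^{(cT)}$.

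(5) {\bf The corollary.} By \eqref{Z}, the right derivative of $Z$ at time $1$ has mean $\sum_i\pi_iA_i$. By self-similarity the same is true at every positive time. Since $Z$ is Lipschitz with constant $L$, integration gives $\E Z(1)=\sum_i\pi_iA_i$. Finally $|X(t)|\le|X(0)|+\sum_iE_i(t)$, so the means converge. \qed

\subsection{Proof of Proposition \ref{sharp} and Theorem \ref{gap}}

\noindent{\bf Proof of Proposition \ref{sharp}.}
Let $J_0=1$. In both exceptional cases the matrices of all possible cycles have a common left eigenvector $v\ge0$ with $\|v\|=1$, and the eigenvalues lie in some $e^{\Delta\Z}$. In case (E1) we take $\Delta=\log\bar\theta$. Let $z=z_v$. Each cycle of $z$ ends at a time $t\in e^{\Delta\Z}$ with $z(t)=tv$, and successive ends have ratio at most $\Lambda^N$. Hence
\[
p:=\limsup_n\P\big(z(e^{n\Delta})=e^{n\Delta}v\big)>0 .
\]
There are also $s\in(0,\Delta)$ and $\varepsilon>0$ such that $\|z(t)/t-v\|\ge4\varepsilon$ whenever $t=e^{n\Delta+s}$, $n\ge0$. In case (E1) this holds because $z(t)/t$ is periodic in $\log t$ for $t\ge1$ and is not constant. In case (E2) take $s=\Delta/2$. Here $v_2=0$, while $z_2(t)=\min\{A_{1,2}(t-t'),d_2(t''-t)\}$ between successive ends $t'<t''$.

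Let $X(0)$ be $Tv$ rounded down, with $T$ large. By the law of the iterated logarithm, there is an event of probability at least $1-p/3$ on which the error in \eqref{balance} is $O((1+t)^{3/4})$, with a constant that depends neither on $T$ nor on the schedule. We may require the same of the centred sums of service times. On this event the network never empties, and $\|X(t)\|=T+t+O((1+t)^{3/4})$. Step (2) in the proof of Lemma \ref{visit} then gives
\[
\xi_{n+1}:=X(t_{n+1})-X(t_n)M_{a_n}=O(\|X(t_n)\|^{3/4}).
\]
Put $x_0=Tv$ and $\xi_0=X(0)-x_0$. By \eqref{rel} with $\ell\le N$,
\[
\frac{\|X(t_n)-x_n\|}{\|x_n\|}\le c_0^N\sum_{m\le n}\frac{\|\xi_m\|}{\|x_m\|}.
\]
As long as the earlier relative errors are at most one, the right side is $O(\sum_m\|x_m\|^{-1/4})=O(T^{-1/4})$, by Lemma \ref{words}(c). By induction this bound holds for all $n$. Interpolating with \eqref{linear}, we can fix $T$ so large that on our event
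\[
\|X(t)-Tz(1+t/T)\|\le\varepsilon(T+t)\qquad\text{for all } t\ge0 .
\]
Let $\zeta(t)=\|X(t)/(T+t)-v\|$. Along $T+t=Te^{n\Delta}$ we have $\limsup\P(\zeta(t)\le\varepsilon)\ge2p/3$. Along $T+t=Te^{n\Delta+s}$ we have $\P(\zeta(t)<3\varepsilon)\le p/3$. So $X(t)/t$ has no limit in distribution. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{gap}.}
Regard the schedule as the forward half of the stationary one, conditioned on $J_0$. Apply Lemma \ref{visit} to the last $m$ visits before $t_n$, and then let $m\to\infty$ in Lemma \ref{stable}(b). This gives $X(t_n)/t_n-V_n\to0$. Hence $\log(t_{n+1}/t_n)-g_n\to0$, and the ergodic theorem gives the first claim.

A rotation of the labels changes neither $\gamma$ nor $\bar\theta$, so suppose that $\kappa_1$ is not constant, and condition on $J_0=1$. The matrix $M=M_{a_0}\cdots M_{a_{N-1}}$ is independent of $V_0$ and has mean $\bar M$. Let $u>0$ be the right Perron vector of $\bar M$. Since $V_N$ and $V_0$ have the same law,
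\[
N\gamma=\E\log\|V_0M\|=\E\log\frac{V_0Mu}{V_0u},\qquad \E\frac{V_0Mu}{V_0u}=\bar\theta .
\]
By Jensen's inequality it remains to show that the last ratio is not constant. Put $u'=M_2(\bar f_2)\cdots M_N(\bar f_N)u$. Then $u'_1=u_1$, and the first coordinate of $M_1(\bar f_1)u'=\bar\theta u$ gives $(\bar f_1/d_1)A_1u'=(\bar\theta-1)u_1>0$. Now
\[
\E[V_0Mu\mid V_0,\kappa^{(0)}]=V_0u'+\frac{1-r_1^{\kappa^{(0)}}}{d_1}\,V_{0,1}\,A_1u' .
\]
Since $V_{0,1}>0$ by Lemma \ref{words}(a), this is strictly increasing in $\kappa^{(0)}$. So the ratio is not constant. \qed

\section{Numerical example and optimization of gating indexes}\label{numerical}

\subsection{Numerical example}

Take $N=2$, $\lambda_1=\lambda_2=2$, $\mu_1=\mu_2=3$, no rerouting and $\kappa_2=\infty$. Then $r_1=2/3$, and \eqref{thetak} gives $\theta_1=2$, $\theta_2=8/3$ and $\theta_\infty=4$. The two laws in Table \ref{tab} have the same mean exhaustiveness $\bar f_1=4/9$, and hence the same mean matrix \eqref{mean}. Their cycles nevertheless grow at different rates, and only the second law is exceptional.

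\begin{table}[htbp]
\centering
\caption{\label{tab}Two gating laws with the same mean matrix}
\begin{tabular}{lccc}
\hline
Law of $\kappa_1$ & $\bar\theta$ & Growth per cycle $e^{2\gamma}$ & Exceptional\\
\hline
$1$ or $2$, probabilities $\frac12,\frac12$ & $7/3$ & $\sqrt{16/3}\approx2.309$ & no\\
$1$ or $\infty$, probabilities $\frac56,\frac16$ & $7/3$ & $2^{7/6}\approx2.245$ & yes\\
\hline
\end{tabular}
\end{table}

Here $w=\one$, and under the first law a visit to $Q_1$ multiplies the fluid time by $4/3$ or by $14/9$. So $\pi_1=\log(56/27)/\log(16/3)$. For Poisson arrivals and any fixed initial state, Corollary \ref{growth} gives
\[
\E X(t)/t\to(2-3\pi_1,\;3\pi_1-1)\approx(0.693,\;0.307).
\]

\subsection{Optimization of gating indexes}

In \cite{LWCL} an average of the growth rate over one cycle is minimized numerically over constant indexes. Since varying indexes lead to different limits, one may ask whether they can do better than static service. We answer this for a different criterion, the peak rate $\limsup_t|X(t)|/t$.

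Let the routing be cyclic with $J_0=1$. A \emph{service rule} is any way of ending the visits such that the server works throughout each visit and performs at least as many services as it found customers in the queue. The rule may use any information, including the future input. For $f\in\prod_i[1-r_i,1]$, let $x_0$ be the left Perron vector of $M_1(f_1)\cdots M_N(f_N)$, put $x_i=x_{i-1}M_i(f_i)$, and define
\[
\beta(f)=\max_{1\le i\le N}\frac{|x_i|}{\|x_i\|}.
\]
This function is continuous by Lemma \ref{words}(b), so it has a minimum $\beta^*$.

\begin{thm}\label{opt}
Let Assumptions \ref{A1} and \ref{A2} hold with cyclic routing. Almost surely, the following statements hold.
\begin{enumerate}[(a)]
\item Every service rule has peak rate at least $\beta^*$.
\item Consider the static rule which, on finding $n$ customers at $Q_i$, performs $\lceil f_in/(1-r_i)\rceil$ services unless the queue empties first. Its peak rate is $\beta(f)$. In particular, a static rule attains $\beta^*$.
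\item Constant gating indexes $k_i$ have peak rate $\beta(1-r_1^{k_1},\dots,1-r_N^{k_N})$. Random indexes as in Assumption \ref{A3} have a peak rate at least as large, for every vector $(k_i)$ of their possible values.
\end{enumerate}
\end{thm}

\begin{proof}
Under any service rule, a visit to $Q_i$ at time $t_n$ lasts between $X_i(t_n)/\mu_i-o(t_n)$ and $X_i(t_n)/d_i+o(t_n)$. So the proof of Lemma \ref{visit} applies, with suitable letters $a_n$. For the static rule and for constant indexes these letters repeat in every cycle. By Lemma \ref{stable}(b), $X(t_{mN+i})/t_{mN+i}\to x_i/\|x_i\|$ as $m\to\infty$. The ratio $|x|/\|x\|$ is monotone along segments in the orthant, so the peak rate is $\beta(f)$. With random indexes, any vector of possible values is used in arbitrarily long runs of cycles, and the same argument applies at the ends of these runs. This proves (b) and (c).

For (a) we use a fixed point argument of the kind familiar from von Neumann's growth model \cite{vN}. Let $\beta$ be the peak rate of the rule. Let $\mathcal C$ be the set of sequences $(x_n)_{n\ge0}$ of nonnegative vectors such that $\|x_0\|=1$ and, with $i\equiv n+1\pmod N$,
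\[
|x_n|\le\beta\|x_n\|,\qquad x_{n+1}=x_n+\tau_nA_i\quad\text{for some }\tau_n\in\Big[\frac{x_{n,i}}{\mu_i},\frac{x_{n,i}}{d_i}\Big].
\]
Every limit point of $(X(t_{mN+n})/t_{mN})_{n\ge0}$ as $m\to\infty$ belongs to $\mathcal C$, so $\mathcal C$ is not empty. Both norms are linear on the orthant, so $\mathcal C$ is convex. It is compact in the product topology by \eqref{step}. The map $(x_n)\mapsto(x_{n+N}/\|x_N\|)$ is continuous from $\mathcal C$ to itself. By the Schauder--Tychonoff theorem, a continuous self-map of a nonempty compact convex set in a locally convex space has a fixed point. For this fixed point, write $x_i=x_{i-1}M_i(f_i)$ with $f_i\in[1-r_i,1]$, $1\le i\le N$. Then $x_0$ is a nonnegative left eigenvector of $M_1(f_1)\cdots M_N(f_N)$, and hence its Perron vector. Therefore $\beta^*\le\beta(f)\le\beta$.
\end{proof}

\section{Conclusions and Further Research}\label{conclude}

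Within the class of schedules studied here, periodic oscillation of an overloaded polling network is confined to the deterministic cycle and to one explicit family with two queues. Every other schedule has a self-similar fluid limit along all scales. The mean exhaustiveness does not determine this behaviour, as Table \ref{tab} shows.

Several questions remain open. Our proof gives no rate of convergence. The classification uses external arrivals at every queue, and networks without them may have further exceptions. Proposition \ref{sharp} uses a large initial state and does not settle the exceptional cases for an empty start. Finally, Theorem \ref{opt} concerns the peak rate only, and we do not know which schedules minimize the mean rate of Corollary \ref{growth}.

\end{document}
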